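# Jammed hard disks of arbitrarily low density and the non-ergodicity of event-chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-chain Monte Carlo moves hard disks continuously, so it can be ergodic only if their configuration space is connected. Connectivity has been expected to hold at least at low density, where the known sparse stable packings of equal disks all yield to collective motions. We construct packings of congruent disks in a periodic square box, of arbitrarily low density, which admit no motion other than translations while the box is kept fixed. They remain jammed in every supercell. We deduce that, for a residual set of packing fractions between zero and close packing, the configuration space is disconnected for infinitely many numbers of disks. No upper bound on the packing fraction alone can therefore guarantee the ergodicity of event-chain Monte Carlo for hard disks.

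## 1. Introduction

Hard disks in a periodic box were the first system sampled by Markov-chain Monte Carlo [1], and the one for which event-chain Monte Carlo (ECMC) was invented [2, 3]. A sampler with continuous trajectories can reach equilibrium from every start only if the valid configurations form a connected set. For $N$ disks of radius $\sigma$ in a box of side $L$, Diaconis, Lebeau and Michel [4] proved connectivity when $N\sigma/L$ is small, a regime of vanishing packing fraction. Höllmer et al. [5, Sec. 2.2.3] conjectured it for large $N$ at any given packing fraction below close packing. Monemvassitis, Guillin and Michel [6] described ECMC as a piecewise deterministic Markov process. They stated an ergodicity theorem which covers, for large $N$, all packing fractions below $\pi/(24\sqrt3)\approx0.0756$.

The natural obstruction would be a sparse jammed packing. Böröczky [7] found packings of vanishing density in which no single disk can move. Kahle [8] fitted them into a box and asked about simultaneous motions. These packings have too few contacts to resist such motions [5]. How sparse a packing of equal spheres can be if it does resist them is a basic question on jamming [9]. Vanishing density was reached by Dennis and Corwin [10], using spheres of different sizes.

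We show here that congruent disks in a periodic square box can be collectively jammed at arbitrarily low density. It follows that, for a dense $G_\delta$ of packing fractions below close packing, the configuration space is disconnected for infinitely many $N$. This disproves the conjecture of [5] and the hard-disk case of [6, Theorem 1]. We do not estimate the mass of the trapped components, and we do not allow the box to deform.

Several classical ideas enter the proof. The jamming criterion, a positive stress together with infinitesimal rigidity, is that of Connelly [11], and supercells are treated by Fourier decomposition as in [12]. We draw Maxwell's reciprocal diagram [13] in place of the packing, in the manner of de Bruijn's multigrids [14]. Part of the diagram does arithmetic, in the spirit of Kempe's linkages [15].

Section 2 fixes the setting and Section 3 translates jamming into a property of reciprocal diagrams. Section 4 contains the results and the construction.

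## 2. Event-chain Monte Carlo for hard-disk systems

### 2.1 Hard-disk systems

With $d$ the periodic distance, the configuration space is
$$\Omega(N)=\{x\in(\mathbb R/L\mathbb Z)^{2N}:\ d(x_i,x_j)>2\sigma\text{ for }i\ne j\}.$$
The equilibrium distribution is uniform on it. Up to scaling, $\Omega(N)$ depends only on $N$ and on the packing fraction $\varphi=N\pi\sigma^2/L^2$.

In a *packing*, contacts are allowed. A packing of a flat torus is *(collectively) jammed* if every sufficiently close packing of that torus by the same disks is a translate of it.

### 2.2 Event-chain Monte Carlo

In ECMC one disk moves at unit speed until it hits another, which then moves in its place. The label and direction of the moving disk are refreshed at random or fixed times [6]. We use only the fact that the positions follow a continuous path of packings.

## 3. Characterisation of jammed packings by nets

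### 3.1 Definition of a net

Write $a\wedge b=\det(a,b)$, and $a^\perp$ for $a$ rotated by $90^\circ$. A *net* is a finite graph drawn with straight edges on a flat torus $\mathbb R^2/\Gamma$, with two properties: its faces are convex polygons, and at each vertex the outgoing unit vectors $d_e$ sum to zero.

A weighting $\eta$ of the edges is *balanced* if $\sum_e\eta_ed_e=0$ at each vertex. With $\ell_e$ the edge lengths, set
$$T(\eta)=\sum_e\ell_e\eta_e\,d_ed_e^{\mathsf T}.$$
The net is *rigid* if $T$ is injective on balanced weightings.

The *flux* of $\eta$ across an oriented curve is $\sum\eta_ed_e$ over the edges crossed, with $d_e$ pointing to the left. If $\eta$ is balanced and the curve is closed with period $\gamma$, the flux depends only on $\gamma$. Averaging over translates of the curve gives
$$\text{flux}=T(\eta)\gamma^\perp/\operatorname{area}(\mathbb R^2/\Gamma).\tag{1}$$

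A vertex of degree four is a *plain crossing* of two straight lines, through which balanced weights pass unchanged. We ignore plain crossings when writing equations.

### 3.2 The reciprocal packing

At each vertex, the vectors $d_e^\perp$ in cyclic order are the sides of a convex polygon, the *tile* of that vertex.

**Lemma 1.** *The tiles of a net tile a flat torus, whose periods are the fluxes of the weighting $1$, rotated by $90^\circ$. If all diagonals of the tiles have length at least $1$, the vertices of the tiling are the centres of a packing by disks of diameter $1$. If in addition the net is rigid, this packing is jammed.*

*Proof.* Glue tiles along the sides that come from a common edge. The angles meeting at a vertex of the tiling are the exterior angles of a face of the net, and they sum to $360^\circ$. The gluings are translations, so we obtain a flat torus with the stated periods.

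Take two vertices of the tiling that share no tile. The segment between them leaves its first tile through a side whose ends are at distance at least $1$ from the starting vertex. It thus has length at least $\sqrt3/2$ in that tile, and likewise in its last tile. Hence the disks do not overlap.

If the packing is not jammed, a normalised limit of nearby packings gives a velocity field which is not a translation and shortens no contact. The lengths $\ell_e$ are positive contact forces in equilibrium, because each face of the net closes up. Pairing them with the velocities shows that no contact lengthens either. Each contact therefore rotates at some rate $\eta_e$. Closure of the tiles makes $\eta$ balanced, and periodicity makes its fluxes vanish. By (1) and rigidity $\eta=0$, a contradiction. ∎

Suppose the edges at a vertex are close to distinct multiples of $30^\circ$. The diagonals of its tile then have length at least $1$ as soon as **consecutive edges make angles of at most $120^\circ$**. Indeed, a diagonal is a sum of $k\ge2$ consecutive sides whose unperturbed directions span at most $150^\circ$. For $k=2$ the claim is immediate. For $k\geq3$ the unperturbed projection on the bisector is at least $2\cos75^\circ+\cos45^\circ>1$.

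## 4. Non-ergodicity of ECMC

### 4.1 Results and schemes of proofs

**Theorem 1.** *For every $\delta>0$ there is a packing of congruent disks in a periodic square box, with packing fraction below $\delta$, which is jammed and remains jammed on every finite cover of the box.*

**Theorem 2.** *For all $\varphi$ in a dense $G_\delta$ subset of $(0,\pi/\sqrt{12})$, there are infinitely many $N$ for which $\Omega(N)$, at packing fraction $\varphi$, is disconnected, even modulo relabelling. For these $\varphi$ and $N$, ECMC has two disjoint invariant sets of positive equilibrium probability, whatever its refreshment strategy.*

The connectivity argument of [6] fails in step (iv) of the proof of its Lemma 1. That step needs a gap wider than $4\sigma$ between the projections of the centres on a coordinate axis. A cluster that winds around the box in both directions leaves no such gap.

Both theorems follow from the next lemma.

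**Lemma 2.** *For every large odd $n$ there is a net with $O(n^{3/2})$ vertices, plain crossings included, such that:*

1. *two tiles are as close as we wish to equilateral triangles of side $n$, and the others have at most twelve sides;*
2. *all diagonals of tiles have length at least $1$, and some tile is almost a square;*
3. *the net and all its finite covers are rigid;*
4. *the period lattice of the tiling contains a square lattice.*

*Proof of Theorem 1.* By Lemma 1, this net gives $O(n^{3/2})$ disks in an area of order $n^2$, jammed on every finite cover. Pass to a square sublattice. ∎

*Proof of Theorem 2.* Fix an integer $k$ and an open interval $J\subset(0,\pi/\sqrt{12})$. Let $p$ be the packing just obtained, with $n$ large, on a large square torus, and let $N_0$ be its number of disks. The large tiles cover a fraction $1-O(n^{-1/2})$ of the box. By adding disks of a triangular lattice inside them, we reach a number $N\ge k$ with $N\pi/(4L^2)\in J$.

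Fix a small $\rho>0$. By jamming and compactness there is $\delta>0$ such that any configuration of $N_0$ points at distance exactly $\rho$ from the set of translates of $p$ has two points closer than $1-\delta$. Take $2\sigma\in(1-\delta,1)$. Let $A$ be the set of packings in which some $N_0$ of the $N$ disks are within distance less than $\rho$ of a translate of $p$. This set is open and closed among packings, invariant under relabelling, and meets $\Omega(N)$.

Its complement meets $\Omega(N)$ too. In every configuration of $A$, two centres are at distance close to $\sqrt2$. For large $L$, the $N$ disks also fit on a slightly distorted triangular lattice with no such distance. A continuous path of packings can leave neither $A$ nor its complement.

Thus the packing fractions at which this happens for some $N\ge k$ contain a dense open set. Baire's theorem concludes. ∎

The two large tiles of Lemma 2 come from two vertices of degree $3n$, called *holes*. The edges at a hole must all have different directions, and each direction must be locked at a cost of $o(n)$ disks. In Section 4.2 we join the holes by three *walls*, which lock these directions into a geometric progression at bounded cost per edge. Section 4.3 builds a surrounding net that can impose any required linear conditions at the ends of the walls. Section 4.4 passes from first order to an exact net.

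### 4.2 Construction of the walls

**(i) Tilts and offsets.** We perturb a degenerate drawing, in which each edge has a length $\ell_e\ge0$ and a direction $d_e$ that is a multiple of $30^\circ$. For small $\varepsilon>0$, edges are rotated counterclockwise by $\varepsilon\theta_e$ and vertices are moved by $\varepsilon Y_v$, to first order. The *tilts* $\theta$ must be balanced. The *offsets* $Y$ must satisfy
$$d_e\wedge(Y_w-Y_v)=\ell_e\theta_e\qquad\text{for an edge }e\text{ from }v\text{ to }w.\tag{2}$$
If $\ell_e=0$, we require $Y_w-Y_v$ to be a positive multiple of $d_e$.

Where two consecutive edges make $120^\circ$, we require the second in counterclockwise order to have the strictly smaller tilt. This is the *angle condition*. Trivalent vertices are exempt, since in any net their angles are exactly $120^\circ$.

Let $d_1,d_2,d_3$ be the unit vectors at $270^\circ,30^\circ,150^\circ$, and call their directions *principal*. Set $(a_1,a_2,a_3)=(1,2,2)$ and $c_i=a_id_i$. Let $\Gamma$ be generated by the $c_i-c_j$. The holes are at $0$ and $c_1$, and the walls lie on the segments $[0,c_i]$. The rest of the torus is an open convex hexagon $H$. We describe the vertical wall; the other two are rotated and rescaled copies.

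**(ii) Gates.** A wall has $n=2m+1$ vertical *strands*, numbered from left to right. They pass through a bounded number of *gates*, which are subgraphs with edges of length zero. We describe a gate by the drawing formed by its offsets. The intervals into which the gates cut the wall are its *levels*.

A *zigzag* is a path running from left to right, with edges alternately in the directions $\pm30^\circ$. Its first and last edges leave the gate and are called *terminals*. A strand from below ends at each minimum, and a strand going up starts at each maximum. There are five gates.

- $\mathsf X$: two zigzags cross each other on every odd strand, at a vertex of degree six. Successive crossings are joined by a parallelogram, whose bottom and top carry the even strands.
- $\mathsf V$: one zigzag enters descending and has its minima on a horizontal line, the *base*. Its extrema carry the odd strands. The even strands cross the base and the descending edges. The last minimum is replaced by a *corner*: a vertex at which the base ends, and which the zigzag and the strand both traverse without turning.
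- $\mathsf S$: two zigzags cross on every even strand, and their extrema carry the odd strands. The maxima lie on a base, and the first and last are replaced by corners. The lower terminals descend from the extreme crossings and cross strands $1$ and $n$.
- $\mathsf M$: one zigzag starts with a maximum. Its extrema carry the odd strands, and the even strands cross its ascending edges.
- $\mathsf C$: one zigzag starts with a minimum, and its extrema carry all the strands.

Each base will be a side of a hexagon, and each corner a vertex of it. The further edges involved have zero tilt, as has the part of the base of $\mathsf V$ to the left of its first minimum.

Let $o_k,e_k$ be the tilts of strands $2k-1,2k$ just below a gate, and $u_k,v_k$ their abscissae. Primes refer to the upper side, and $\xi_i$ denotes the abscissa of strand $i$. Away from corners, balance and elementary geometry give the following relations.

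| Gate | Tilts | Abscissae |
|---|---|---|
| $\mathsf X$ | $e'_k=-e_k,\quad o'_k=o_k+e_{k-1}+e_k$ | $u'_k=u_k,\quad v_k+v'_k=u_k+u_{k+1}$ |
| $\mathsf V$ | $e'_k=e_k,\quad 2o_k=o'_{k-1}+o'_k$ | $v'_k=v_k,\quad 2u'_k=u_k+u_{k+1}$ |
| $\mathsf S$ | $2o'_k=-e'_{k-1}-e'_k$ | $2v_k=2v'_k=u'_k+u'_{k+1},\quad u_k+u'_k=v_{k-1}+v_k$ |
| $\mathsf M$ | $e'_k=e_k,\quad o_k=o'_k=0$ | $v'_k=v_k,\quad u'_k<u_k$ |
| $\mathsf C$ | all zero | $\xi_i<\xi'_i<\xi_{i+1}$ |

The tilt relations use these conventions:

- In $\mathsf X$, the lower terminals have tilts $e_0,e_{m+1}$ and the upper ones have the opposite tilts.
- In $\mathsf V$, the left terminal has tilt $o'_0$.
- In $\mathsf S$, the lower edges and the incoming strands $2,\dots,n-1$ have zero tilt. The two upper edges at the $k$-th crossing then have tilt $-e'_k$. The upper left terminal has zero tilt.
- In $\mathsf M$ and $\mathsf C$, the zigzag has zero tilt.

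Horizontal balance determines the tilts along a base. At a corner, balance determines the remaining terminal or base tilt, and the jump in the tilt of the strand.

If the abscissae satisfy the table and increase on both sides of a gate, the gate can be drawn with positive edges. The angle condition reads
$$\mathsf V:\ o'_{k-1}<o'_k,\ \ e_k<o'_k;\qquad \mathsf S:\ e'_{k-1}<e'_k,\ \ o_1>0>o_{m+1};\qquad \mathsf M:\ e_k>0.\tag{3}$$

From the middle of the wall up to the hole, we place the gates
$$\mathsf C,\ \mathsf S,\ \mathsf X,\ \mathsf V,\ \mathsf V,\ \mathsf X,\ \mathsf M,\ \mathsf X,\ \mathsf V,\ \mathsf X .$$
We also insert a *buffer* of four $\mathsf X$ gates on each side of every $\mathsf S$ and $\mathsf V$. Two consecutive $\mathsf X$ gates act as the identity away from the ends. Below $\mathsf C$ we use the mirror-image sequence.

**(iii) An exponential solution.** Ignore the ends for now, and let $\lambda=1+\sqrt2$, so that $1+1/\lambda=\sqrt2$. The tilts $(o_k,e_k)=\lambda^k(o,e)$ satisfy the table when $(o,e)$ takes the successive values
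$$(0,0)\xrightarrow{\mathsf S}(-\tfrac1{\sqrt2},1)\xrightarrow{\mathsf X}(\tfrac1{\sqrt2},-1)\xrightarrow{\mathsf V}(1,-1)\xrightarrow{\mathsf V}(\sqrt2,-1)\xrightarrow{\mathsf X}(0,1)$$
$$\xrightarrow{\mathsf M}(0,1)\xrightarrow{\mathsf X}(\sqrt2,-1)\xrightarrow{\mathsf V}(2,-1)\xrightarrow{\mathsf X}(2-\sqrt2,1).$$
They satisfy (3) away from the ends. On the top level they increase strictly, since $2-\sqrt2<1<\lambda(2-\sqrt2)$.

We seek abscissae $(u_k,v_k)=\lambda^k(u,v)$ with $u>0$. They increase if $r=v/u$ lies in $(1,\lambda)$. Put $\mu=(1+\lambda)/2$ and go downwards from the hole, where $u=v=0$.

- By (2), a level of length $\ell$ adds $\ell(o,e)$ to $(u,v)$. If $o>0>e$, the choice of $\ell$ lowers $r$ to any smaller value above $1$.
- $\mathsf X$ maps $r$ to $2\mu-r$, which preserves $(1,\lambda)$.
- $\mathsf V$ maps $r$ to $\mu r$.
- $\mathsf M$ lets us increase $u$ freely. We increase it slightly.
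- $\mathsf S$ requires $r=\mu$, and then returns $\mu/\sqrt2\in(1,\lambda)$.

The top level gives $r=\mu$. Above each $\mathsf V$ and its buffer we have $o>0>e$, and we use a long level there to bring $r$ into $(1,\lambda/\mu)$. Below that $\mathsf V$, $r$ then lies in $(\mu,\lambda)$. Below the lowest $\mathsf V$ and its buffer, one more long level lowers $r$ to $\mu$, as $\mathsf S$ requires. We rescale the lengths to fit the wall.

So far all other levels have length zero. Increasing $u$ by $a$ below $\mathsf M$ changes $v-\mu u$ at $\mathsf S$ by $(1/\mu-2\mu)a$, a nonzero multiple of $a$. The solution therefore persists when the other levels get small positive lengths, at most $\delta$, and the gates are moved slightly. None of these choices depends on $n$.

**(iv) The ends.** At an $\mathsf X$ gate the tilt of an extreme strand can be changed at will, since $e_0$ and $e_{m+1}$ are free. Let $g,g'>0$ be the distances from strand $2$ to strand $3$ on the two sides of the gate. The only requirement on strand $1$ is that it lie at distance $g+g'$ from strand $3$.

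The abscissae of strands $1$ and $2$ can therefore be prescribed independently on the two sides of a buffer. Its two outer gates determine strand $2$ on the adjacent inner levels. We leave strand $2$ in place on the middle level, and the two inner gates then determine strand $1$. The same holds at the right end. The order of the strands is kept for small $\delta$: near the $k$-th pair, gaps are at least of order $\lambda^k$, while the drifts due to prescribed tilts are $O(\delta\lambda^k)$.

We use this freedom in three ways.

1. Each corner stays at the place of the extremum that it replaces. The buffers absorb the resulting changes, of size $O(\lambda^m)$ on strand $n$.
2. In $\mathsf S$ we then move the left corner to the left by $2\Delta$, so that the first and last crossings lie at the same depth $D$ below the base. This moves strand $2$, and strand $3$ below $\mathsf S$, by $\Delta$.
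3. Just below $\mathsf S$ we set $o_1=1$ and $o_{m+1}=-1$, and we reset both to zero at the next gate. This completes (3). The buffer carries the abscissae unchanged to $\mathsf C$.

For the lower half, take the mirror image of this solution, with all tilts and abscissae multiplied by a constant slightly below $1$, and with the same shift $\Delta$. Before the shift, the abscissae at $\mathsf C$ are positive with consecutive ratios bounded away from $1$. The two halves therefore interlace as $\mathsf C$ requires, also after small displacements of the gates.

Next to each hole the three walls carry the same tilts, so the holes are balanced. Within each wall these tilts increase counterclockwise, so the angle condition holds at the holes as well.

**(v) The hexagons.** We enclose each $\mathsf S$ and $\mathsf V$ in an equiangular hexagon, with the base as a horizontal side and the corners as vertices. Strands and terminals must leave it at corners or at right angles.

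For $\mathsf S$, the zigzags stay above depth $2D$, and the lower terminals cross the extreme strands at depth $2D$. Put the two lateral vertices at depth $2.8D$ and the bottom side at depth $4D$. These values leave room for the small difference between the two halves of the wall.

For $\mathsf V$, take a top side above the zigzag that spans the strands and extends only slightly beyond them. Put the left vertex just above the base, so that the left terminal leaves through the upper left side.

An outer edge at each vertex of the hexagon completes its two sides to three edges at $120^\circ$. These outer edges meet no strand or terminal elsewhere.

**(vi) Two uniqueness properties.** The *wall nodes* are the holes and the vertices of the gates. An edge joining two wall nodes is *inner*.

**Lemma 3.** *(a) A weighting of the inner edges that is balanced at the wall nodes vanishes. (b) Arbitrary forces at the wall nodes can be balanced by weights on the inner edges and terminals.*

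*Proof.* (a) The terminals have weight zero, so all weights vanish from $\mathsf C$ up to $\mathsf S$. Suppose $k$ is the first index with $e'_k=s\ne0$ above $\mathsf S$. By the table, $(o_k,e_k)$ becomes successively
$$(-s/2,s),\quad(s/2,-s),\quad(s,-s),\quad(2s,-s),\quad(s,s).$$
But $\mathsf M$ forces $o_k=0$. Hence there is no such $k$, and everything above $\mathsf S$ vanishes. The lower half is treated in the same way.

(b) By duality, we must show that $Y=0$ if $d_e\wedge(Y_w-Y_v)=0$ on inner edges and $d_e\wedge Y_v=0$ on terminals. The last vertex of an $\mathsf X$ gate has two terminals, so it is fixed. Every level ends at an $\mathsf X$ gate, so strand $n$ is fixed on all levels. The holes are fixed too, since they lie on three walls.

Let $u_k,v_k$ now denote horizontal displacements; they obey the equalities in the table. Suppose $u_{k+1}=0$ on all levels above $\mathsf S$. Going down from the hole, $(u_k,v_k)$ vanishes until $\mathsf M$. It then becomes
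$$(a,0),\quad(a,a),\quad(2a,a),\quad(4a,a),\quad(4a,3a).$$
The relation $2v_k=u_k$ at $\mathsf S$ gives $a=0$. By downward induction all strands above $\mathsf S$ are fixed, and by the table so are those below. Each gate can now only slide vertically, which a terminal forbids. ∎

We measure weights on non-principal edges in units of $\sqrt3$, so that all balance equations are rational. The *height* of a rational number is the larger of its numerator and denominator in absolute value.

By Lemma 3(a), equations (2) on the inner edges are independent. The systems involved have size $O(n)$ and bounded coefficients, with boundedly many nonzero entries per edge. Hadamard's inequality bounds their minors by $e^{O(n)}$. All our strict inequalities have margins bounded below. We may thus replace the tilts by nearby balanced rational ones of height $e^{O(n)}$, and correct the offsets accordingly.

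### 4.3 Construction of the surrounding net

All choices below are in general position. Except for the mesh of the ground and the junction, they are independent of $n$.

**(i) Lines.** The terminals of a gate come in opposite pairs. Prolong each pair into a closed geodesic, called a *line*. Add further lines in the principal directions as follows.

1. Take all lines through the points of a generic translate of $\mathbb Zd_1+\mathbb Zd_2$.
2. For each line of a gate, choose a crossing with one of these, and add the third line through it.
3. Add pairs of lines through generic points of existing lines, until the three directions have equally many lines.

By general position, no line meets a hole or another line's gate, and two lines meet on a wall only at a common gate. The one case that genericity does not cover is that of the two lines of a gate on wall $i$. They meet on the axis of this wall at intervals of length $a_i$, hence only once on the wall.

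Each triple point of lines is a *tie*. We replace it by a small regular hexagon with trivalent vertices. This preserves the total length in each direction, and forces equal balanced weights on the hexagon and its six legs.

Mark a *port* between any two consecutive gates, ties or wall crossings along a line. The ports and gates cut the lines into *pieces* of three kinds: terminals, ties with their legs, and segments crossing a wall.

By construction, the pieces are connected through the ports, even on the universal cover. Thus weights on the pieces with no jump at any port are constant.

Lines in the three directions have lengths $4,8,8$. If $\mathbf 1_p$ is the indicator of the principal edges, it follows that
$$T(\mathbf 1_p)\text{ is a positive multiple of }T_0=\sum_ia_id_id_i^{\mathsf T}.\tag{4}$$

**(ii) Wires and inputs.** *Wires* are segments in the directions $0^\circ,60^\circ,120^\circ$. They may cross walls only at right angles. We first draw two kinds.

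- The *bar* is a short wire across wall $2$. Its two ends in $H$ lie on different parallel lines, because $(c_1-c_3)\cdot d_2\ne0$.
- For each port and each of the generators $\gamma_1=c_2-c_3$ and $\gamma_2=c_3-c_1$, there is a *messenger*. It is a closed path of wires with period $\gamma_j$, which bends at least once, always by $\pm60^\circ$. A short stub at each bend makes it a trivalent vertex with angles $120^\circ$.

The *inputs* are the ports, the ends of the bar and the free ends of the stubs. Weights on the pieces, messengers and bar exert a force at each input, in a fixed direction. At a port this force is the jump of the weight. Let $I$ be the space of all such systems of forces; its dimension is $O(1)$.

The remaining wires form the *junction*, a graph in $H$ whose nodes include the inputs. It is built in Lemma 5. At most five wires meet at any point.

**(iii) The ground.** Let $\Lambda$ be the triangular grid through $0$ with edges of length $1/(\sqrt3M)$ in the wire directions, where $M$ is odd. We choose all data with rational coordinates of odd denominator in the basis $(d_1,d_2)$. We let wires cross walls at distances from $0$ equal to half a ratio of odd integers. If $M$ is a multiple of a suitable odd integer, then:

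- the wires lie on $\Lambda$;
- the gates, the ports, and the crossings of lines with lines or walls are vertices of $\Lambda$;
- wires cross walls at midpoints of edges.

The *ground* consists of the edges of the finer grid $\Lambda/7$ that are not on wires. We replace each vertex of $\Lambda/7$ by a small regular hexagon, larger than those of the ties, unless the vertex lies on a wire or is a crossing of exactly two lines away from the gates. At $\mathsf S$ and $\mathsf V$ gates, this hexagon has size zero and is the one of Section 4.2(v).

A principal line through vertices of the grid meets the grid only at vertices or at right angles. Hence the only new angles of $120^\circ$ occur at trivalent vertices and where a line crosses a wall. If $\mathbf 1_g$ is the indicator of the non-principal edges, $T(\mathbf 1_g)$ is a positive multiple of the identity.

The *nodes* are those of the walls and of the junction. The *elements* are the inner edges, the pieces, the messengers, the bar and the edges of the junction. Give each element one small rotation angle, and leave the ground unrotated. The unit vectors then still sum to zero at every vertex that is not a node.

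**Lemma 4.** *For such directions, every weighting that is balanced away from the nodes, on the torus or on its universal cover, is constant on the ground and on each element.*

*Proof.* At a trivalent vertex the three weights are equal. So all ground edges touching the interior vertices of one triangle of $\Lambda$ have a common weight. Two adjacent triangles share this weight if their common side is not a wire. If it is a wire, they do so by the balance normal to the wire at a vertex in its middle. Call the common value $g$.

Near a vertex of $\Lambda$, consider the six edges joining its six neighbours in $\Lambda/7$. At least one neighbour is not on a wire, and all its edges have weight $g$. Go round from there. At a neighbour on a wire, the only unknowns are the next of the six edges and the jump along the wire. They are not parallel, so the edge has weight $g$ and the jump is zero. The sides of the hexagons of $\mathsf S$ and $\mathsf V$ that belong to the ground each touch a trivalent vertex.

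The ground thus has weight $g$. At most two wires or lines pass through any remaining vertex that is not a node, so their jumps vanish. ∎

**(iv) The junction.**

**Lemma 5.** *Fix $O(1)$ rational linear forms on $I$ of height $e^{O(n)}$, consisting of some constraints and of further forms $\alpha,\beta_1,\dots,\beta_r$. Fix a constant $b$. There is $M=O(\sqrt n)$ such that, for any reals $|t_j|\le e^{bn}$, a junction exists with the following properties.*

*(a) Input forces can be balanced by weights on the junction if and only if they have zero resultant, zero moment, and satisfy the constraints. The weights are then unique.*

*(b) Arbitrary forces at its nodes can be balanced by such weights together with input forces.*

*(c) Suppose $\eta^*$ balances input forces with $\alpha=1$ and all $\beta_j=0$. Then $\eta^*$ does not depend on $t$, and for every $\eta$ as in (a),*
$$\sum_{\rm junction}\ell_e\eta^*_e\eta_e=q(\eta^*,\eta)+\sum_jt'_j\beta_j(\eta),\qquad|t'_j-t_j|\le e^{-bn}.$$
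*Here $q$ is bilinear in the input forces and independent of $t$. Relative to the input forces, $q$ and $\eta^*$ are bounded by $e^{O(n)}$, with exponents independent of $b$.*

*Proof.* *Collecting the forces.* Choose a small triangle $R\subset H$ with sides in the wire directions, pointing downwards and disjoint from all that has been drawn. From each input, run a strip of equilateral triangles to the vicinity of $R$, with at most four triangles at a vertex. Different strips cross transversally, and these crossings are not nodes. Join the end of each strip, by three wires that are neither concurrent nor all parallel, to distinct vertices of one straight strip inside $R$.

A strip of triangles balances, uniquely, any forces with zero resultant and moment. So the whole frame balances exactly such inputs, uniquely. Moreover, for each input, some wire entering $R$ carries a fixed nonzero multiple of its force.

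*Imposing the constraints.* A *band* is a simple closed polygon with turns of $\pm60^\circ$, together with a nearby parallel copy and edges joining corresponding vertices. Its balanced weightings have one parameter $x$. The two polygons carry $x$ and $-x$, and the joining edges carry $\pm x$.

To impose a relation $\pm x\pm y=0$ or $\pm x\pm y\pm z=0$, let sides of the bands concerned run along a common segment, and delete part of that segment. A band reads an input in the same way, with a wire entering $R$ in place of the other band. We keep shared sides well apart and their endpoints distinct, and make all other meetings transversal crossings of two edges.

No further balanced weightings appear. At each vertex of a band two edges are unshared, and the balance normal to the third relates their weights. The unshared edges of a band therefore carry a multiple of its standard weighting. After we subtract these multiples, a balanced weighting of the frame remains. The deleted segments give exactly the intended relations.

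Horner's scheme multiplies by an integer of $O(n)$ bits in $O(n)$ steps. Each step uses a bounded number of bands and involves only the preceding step. Place the steps in consecutive boxes along a serpentine path. Only finitely many box patterns occur, so each box needs a bounded number of grid cells. The $O(1)$ multiplications required for all our forms thus fit in $R$ with $M=O(\sqrt n)$.

For (c), draw in advance bands carrying $\alpha$ and the $\beta_j$. In a reserved region, compute a dyadic combination $z$ of the $\beta_j$. Let its band share with that of $\alpha$ an undeleted segment of fixed length. The bands of this last computation carry zero in $\eta^*$. They change the sum in (c) only on the shared segment, by a fixed multiple of $z(\eta)$. Coefficients of $O(n)$ bits give the stated accuracy.

*Making the equations independent.* Arrange that the sides of $R$ and everything drawn in $R$ lie on $3\Lambda$, and that the wires avoid the top three rows of $\Lambda\cap R$. Declare all vertices of $\Lambda\cap R$ to be nodes. The edges leaving a vertex at $0^\circ,60^\circ,120^\circ$ are its *forward* edges. Mark some unused edges as follows.

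1. For each interior vertex of the second row, mark the $60^\circ$ edge arriving at it.
2. An interior vertex whose three forward edges are all used belongs to $3\Lambda$ and has an unused arriving edge. Mark that edge.
3. Every interior vertex that meets no marked edge so far marks one unused forward edge.

Each interior vertex now has at most five unmarked edges. Each vertex below the top two rows keeps two unmarked forward edges, so forces can be passed forward to the top two rows, which form a strip of triangles. The unmarked edges therefore balance any forces in $R$ with zero resultant and moment. Forces on the other nodes can be passed to $R$, and the inputs supply any resultant and moment. So (b) would hold if all unmarked edges were added.

Add them one at a time, keeping only those that increase the rank of the balance equations. This gives (b). It does not change the kernel, so (a) and (c) persist. ∎

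### 4.4 Proof of Lemma 2

**(i) The tilts.** Let $\mathcal K$ be the space of weightings of the inner edges, pieces, messengers and bar that are balanced at the wall nodes. Each defines input forces with zero resultant. By the connectivity of the pieces and Lemma 3(a), the kernel of $\mathcal K\to I$ is $\mathbb R\mathbf 1_p$.

Extend the rational tilts of the walls to an element $\theta^*\in\mathcal K$ of height $e^{O(n)}$, in this order.

1. A piece crossing a wall gets a large positive tilt if it makes $+60^\circ$ with the wall, and a large negative one if it makes $-60^\circ$. This ensures the angle condition at those crossings.
2. The ties get tilts such that
$$\sum_{e\text{ principal}}\ell_e\theta^*_e=0.\tag{5}$$
3. Each messenger gets the jump at its port.
4. The bar gets the tilt that cancels the moment of the inputs.

As constraints, take first the equations "messenger = jump at its port", reading each messenger at one stub. Complete them so that, together with the moment, they form a basis of the forms on $\mathcal K$ vanishing on $\theta^*$ and $\mathbf 1_p$.

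Let $\mathcal U$ be the space of weightings of the pieces, messengers and bar whose inputs have zero resultant and moment and satisfy the constraints. These need not extend to the walls. Choose a basis $\theta^*,\mathbf 1_p,\eta_1,\dots,\eta_r$ of $\mathcal U$ of height $e^{O(n)}$. Let $\alpha,\beta_j$ be forms on $I$ giving the coordinates along $\theta^*,\eta_j$. Apply Lemma 5, with $b$ and $t$ to be chosen, and extend all these weightings to the junction.

By Lemmas 4 and 5(a), the balanced weightings of the whole drawing are spanned by $\mathbf 1_g,\mathbf 1_p,\theta^*$. To make $T$ injective on them, consider
$$\tau(T)=\sum_id_i\cdot Tc_i^\perp .$$
This form vanishes on the identity and, by antisymmetry, on $T_0$, which is not a multiple of the identity.

Let $\eta$ be the difference between two choices of $\theta^*$ in which the tilt of one crossing piece differs by $1$. It vanishes on the walls, and its fluxes $g_i$ across them satisfy $\sum d_i\cdot g_i=\pm\frac12$, because wires cross at right angles. By (1), $g_i-T(\eta)c_i^\perp/\text{area}$ is independent of $i$. Since $\sum d_i=0$, we get $\tau(T(\eta))=\pm\text{area}/2$.

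By enlarging one tilt in step 1, we can therefore ensure $|\tau(T(\theta^*))|\ge1$. Then $T$ is injective on balanced weightings.

**(ii) Exact angles.** We must make the unit vectors sum to zero at the nodes, with one unknown angle per element. The sum of all these vector equations vanishes identically.

Their linearisation is onto the forces with zero sum. Indeed, first balance such forces on the walls by Lemma 3(b), and on the junction by Lemma 5(b). The two resulting systems of input forces differ by a system with zero resultant. An element of $\mathcal K$ cancels its moment and its constraint values, since these forms are independent on $\mathcal K$. Lemma 5(a) absorbs what remains.

By the implicit function theorem, the solutions near zero form a smooth surface $\mathcal M$, tangent to $\theta^*$ and $\mathbf 1_p$. Choose a curve $\theta(\varepsilon)=\varepsilon\theta^*+O(\varepsilon^2)$ on it.

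**(iii) Exact positions.** For given angles, requiring each edge to have its prescribed direction is a linear system in the vertex positions and the periods. A dependency among these equations is a balanced weighting with $T=0$. By (i) there is none at $\theta=0$, so the system has a right inverse depending smoothly on small $\theta$. It suffices to solve it to first order.

Move a vertex $v$ from $x_v$ to $x_v+\varepsilon(Ex_v+Z_v)$, where $E$ is a matrix and $Z$ is periodic. The first-order equations are
$$d_e\wedge(Z_w-Z_v)=f_e,\qquad f_e=\ell_e(\theta^*_e-d_e\wedge Ed_e).\tag{6}$$
Since $T$ is injective, we can choose $E$ such that
$$\sum_ef_e\eta_e=0\qquad\text{for }\eta=\mathbf 1_g,\ \mathbf 1_p,\ \theta^*.\tag{7}$$
This $E$ is independent of $t$, and $|E|\le e^{O(n)}$. Here and below, the exponents do not depend on $b$.

For $\eta=\mathbf 1_p$, equations (4), (5) and (7) give $\sum_ia_i\,d_i\wedge Ed_i=0$. Hence there is a vector $z$ with $d_i\wedge z=-a_i\,d_i\wedge Ed_i$ for all $i$. Set $Z=Y+sz$ at the wall nodes located at $sc_i$, where $Y$ is the offset from Section 4.2. This solves (6) on the inner edges and keeps the shape of every gate.

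We want to extend $Z$ to the other vertices. For $\eta\in\mathcal U$ the obstruction is
$$\omega(\eta)=\sum_ef_e\eta_e+\sum_{\text{terminals}}\eta_e\,d_e\wedge Z_v ,$$
where the first sum omits the inner edges and each terminal is oriented away from its wall node $v$. By Lemma 5(c), $\omega(\eta_j)=\omega_j+t'_j$, where $\omega_j$ is independent of $t$ and $|\omega_j|\le e^{O(n)}$. For large $b$ we may take $t_j=-\omega_j$. Then $|\omega(\eta_j)|\le e^{-bn}$.

Now correct $Z$ at the wall nodes so that all $\omega(\eta_j)$ vanish, while (6) still holds on the inner edges. These conditions are independent. A dependency would extend a combination of the $\eta_j$ to a weighting balanced everywhere. That combination would lie in the span of $\theta^*$ and $\mathbf 1_p$, hence vanish, and Lemma 3(a) would finish the argument. By Cramer's rule the correction is at most $e^{O(n)-bn}$. For large $b$ it preserves all strict inequalities of Section 4.2.

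Draw the hexagons of $\mathsf S$ and $\mathsf V$ around the corrected gates. By duality, (6) can be solved at the remaining vertices if no weighting of the remaining edges, balanced at those vertices, gives an obstruction. By Lemma 4, such weightings are spanned by the $\eta_j$ and the restrictions of $\mathbf 1_g,\mathbf 1_p,\theta^*$. We have just treated the $\eta_j$. The other three are covered by (7), since (6) already holds on all other edges.

Fix $n$ and take $\varepsilon>0$ small. We obtain exact positions with all edge lengths positive and no crossings other than those described. At every vertex the unit vectors sum to zero and the angles are below $180^\circ$, so this is a net.

The angle condition holds everywhere, so the criterion following Lemma 1 applies to all tiles except those of the holes. These two tend to equilateral triangles of side $n$. Their only diagonals with limiting length at most $1$ cut off one of the three tips, and the angle condition makes them longer than $1$. The right-angled crossings give tiles that are almost squares.

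The ground and wires have $O(M^2)$ vertices, the gates have $O(n)$, and the strands have $O(nM)$ crossings. The total is $O(n^{3/2})$. The net is rigid, because the position equations are independent. All these properties persist for angles in a neighbourhood of $\theta(\varepsilon)$ in $\mathcal M$.

**(iv) Finite covers.** We first show that, at $\theta=0$ on the universal cover:

> $(*)$ A balanced weighting that vanishes on the ground and on all messengers of one period $\gamma_j$ is a multiple of $\mathbf 1_p$.

In each copy of $H$, the constraints make all jumps vanish, and then the other messengers as well. The two ends of the bar exert forces on different parallel lines, so they vanish too. Lemma 5(a), the connectivity of the pieces and Lemma 3(a) now give $(*)$.

A balanced weighting of a finite cover is a sum of complex balanced weightings, each multiplied by numbers $\zeta_1,\zeta_2$ of modulus $1$ under translation by $\gamma_1,\gamma_2$. We claim that only $\zeta=(1,1)$ occurs when $\theta\in\mathcal M$ is small.

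Otherwise there are nonzero such weightings along a sequence $\theta\to0$, with $\zeta_j\ne1$ for a fixed $j$. By Lemma 4 they vanish on the ground and on the messengers of period $\gamma_j$. Let $A(\zeta,\theta)$ be the balance matrix at the nodes for the other elements. Its entries are Laurent polynomials in $\zeta$ with real coefficients. By $(*)$ and compactness, $\zeta\to(1,1)$, and we can normalise the weightings as $\mathbf 1_p+\chi$, with $\chi\to0$ in a fixed complement of $\mathbf 1_p$ that is stable under conjugation.

The map
$$(\chi,\zeta)\mapsto A(\zeta,\theta)(\mathbf 1_p+\chi)$$
has injective differential at $\chi=0$, $\zeta=(1,1)$, $\theta=0$. Indeed, a kernel vector $(\dot\chi,\dot\zeta)$ defines the balanced weighting equal to $\dot\chi+(k_1\dot\zeta_1+k_2\dot\zeta_2)\mathbf 1_p$ on the translate by $k_1\gamma_1+k_2\gamma_2$. By $(*)$, both $\dot\zeta$ and $\dot\chi$ vanish.

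The map is therefore injective on a fixed neighbourhood, for all small $\theta$. Its zeros come in conjugate pairs, so $\zeta$ is real. Being of modulus $1$ and close to $(1,1)$, it equals $(1,1)$, a contradiction.

Thus every balanced weighting of a finite cover is lifted from the net itself, and all finite covers are rigid.

**(v) The square box.** Map a point of $\mathcal M$ near $\theta(\varepsilon)$ to the ratio in $\mathbb C$ of two basic periods of the tiling. A tangent vector to $\mathcal M$ is a balanced weighting $\eta$ that vanishes on the ground. If it leaves the ratio unchanged to first order, (1) gives
$$T(\eta)=(a+a'Q)\,T(1),$$
where $a,a'$ are real and $Q$ is the rotation by $90^\circ$. Since $T(\eta)$ is symmetric and $T(1)$ has positive trace, $a'=0$. Rigidity gives $\eta\equiv a$, and $a=0$ because $\eta$ vanishes on the ground.

The map is therefore a local diffeomorphism, and its image contains a point of $\mathbb Q(i)$. A lattice with such a ratio contains a square lattice. This proves Lemma 2. ∎
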